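# A Short Proof of the Andersen–Ye Theorem on the Homogeneous Monotone Complementarity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen and Ye embedded the monotone complementarity problem (MCP) in a homogeneous problem. Its maximal solutions give a solution when the MCP is solvable, and a certificate when the MCP is strongly infeasible. We give a short proof of their theorem for every continuous monotone mapping on the open positive orthant. Beyond calculus, it uses only Brouwer's fixed point theorem. Detection of infeasibility, the longest part of the original proof, reduces to dividing the central path equation by the homogenizing variable. For scaled Lipschitz mappings we also prove that homogenization preserves that property, correcting one constant in the original statement, and we recover the $O(\sqrt n\log(1/\epsilon))$ iteration bound.

**Key words:** Monotone complementarity problem, homogeneous model, infeasibility certificate, central path.

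## 1 Introduction

Let $f:\mathbb R^n_{++}\to\mathbb R^n$ be continuous and *monotone*, so that $(x-x')^T(f(x)-f(x'))\ge0$ for all $x,x'>0$. We study the problem

$$(MCP)\qquad \text{find } (x,s)\ge0 \text{ with } s=f(x),\quad x^Ts=0.$$

As in Andersen and Ye [1], the equation is understood asymptotically. A *feasible point* is a limit of pairs $(x^t,s^t)>0$ with $s^t-f(x^t)\to0$. A *solution* is a feasible point with $x^Ts=0$, and it is *maximal* if no solution has more positive components. When $f$ is continuous on the closed orthant, as is assumed in [1], the feasible points are just the pairs $(x,s)\ge0$ with $s=f(x)$.

The problem is *strongly infeasible* if

$$\Delta:=\inf\{\|s-f(x)\|:\ x,s>0\}>0 .$$

By a *certificate* we mean a pair $(a,b)\ge0$ such that $a^Tf(y)+b^Ty\le-1$ for all $y>0$. It gives $a^T(s-f(y))\ge1$ for all $y,s>0$, and so proves $\Delta\ge1/\|a\|>0$.

We write $e$ for a vector of ones, and $X,Y,Z,W,D$ for the diagonal matrices of $x,y,z,w,d$. A differentiable monotone $f$ has a positive semi-definite Jacobian $\nabla f$. It is *scaled Lipschitz* if there is an increasing function $\upsilon:(0,1)\to(1,\infty)$ with

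$$\|X(f(x+d)-f(x)-\nabla f(x)d)\|_1\le\upsilon(\alpha)\,d^T\nabla f(x)d\qquad\text{whenever } x>0,\ \|X^{-1}d\|_\infty\le\alpha<1. \tag{1}$$

Extending the self-dual linear programming model of Ye, Todd and Mizuno [14], Andersen and Ye attached to (MCP) a homogeneous problem with two extra variables $\tau$ and $\kappa$. Their main theorem [1, Theorem 2] lists the properties of this problem. In particular, a maximal solution has $\tau>0$ exactly when (MCP) is solvable, and $\kappa>0$ exactly when (MCP) is strongly infeasible.

Their argument imports three results: convexity of the set of residuals $s-f(x)$, existence of interior paths, and invariance of the support of maximal solutions [3, 6, 8]. To obtain $\kappa>0$, it separates the residual set from the origin by a vector $a$ and analyzes the limits of $f(ta)/t$. One step bounds $(f(t(a+\epsilon e_j))-f(ta))_j/t$ by $O(\epsilon)$ for large $t$. This is attributed to continuity, but it is an estimate of Lipschitz type. Yoshise [15], who extended the model to symmetric cones, assumes Lipschitz continuity for this conclusion.

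The proof given here has the following features.

- It uses none of the three imported results, no separation theorem and no limits of $f(ta)/t$. One application of Brouwer's theorem on an explicit box gives the central path.
- On that path, $(x/\tau,s/\tau)$ has residual exactly $\kappa(e-f(e))$ in (MCP). So strong infeasibility keeps $\kappa$ away from zero, with no Lipschitz assumption.
- It does not need $f$ on the boundary of the orthant. This extension is anticipated without proof at the end of [1, Section 4].
- In the scaled Lipschitz estimate, orthogonality determines the last component of the Taylor remainder, so the full Jacobian is never computed.

One constant must be changed. Part (iii) of the theorem is printed with $\upsilon_f(2\alpha/(1+\alpha))$, and in that form it is false, as we show in Section 2. The computation in [1] actually yields $\upsilon_f(2\alpha/(1-\alpha))$, which is defined only for $\alpha<1/3$. We prove that bound, and a short lemma covers the remaining $\alpha$. We also reprove Theorems 3 and 6 of [1], on the path and the algorithm, the latter with its original parameters.

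Several ideas below come from earlier work. The boundedness and support estimates near the path are standard [1, 4, 8], and the projection argument is the usual route to the Hartman–Stampacchia theorem [5]. The closest precedent we know for the infeasibility argument is due to Luo, Sturm and Zhang [7]. They showed, for conic linear programs, that weakly centered sequences give either a certificate or points whose constraint violation tends to zero. For affine $f$, O'Donoghue [12] derives the certificate conditions from monotonicity at $\tau=0$. For quadratic cone programs, Cummins, Santamaria and O'Donoghue [2] bound $\tau$ and $\kappa$ from below along a different path, starting from a given solution or certificate. Lemma 1 is a Gronwall argument of the kind used for self-concordant functions [10]. Section 4 condenses the analysis in [1]; see also [13] for affine $f$.

## 2 The homogenized problem

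Put $N=n+1$, $z=(x;\tau)$, $w=(s;\kappa)$ and

$$\psi(z)=\begin{pmatrix}\tau f(x/\tau)\\-x^Tf(x/\tau)\end{pmatrix},\qquad z\in\mathbb R^N_{++}.$$

The problem (HMCP) is (MCP) with $\psi$ in place of $f$, under the same definitions.

The following lemma is needed only to pass from small to large $\alpha$ in part (iii) of the theorem.

**Lemma 1.** *Let $g$ be a differentiable monotone mapping on an open positive orthant. Suppose that $g$ satisfies (1) for a single value $\alpha_0\in(0,1)$, with a constant $c>0$ in place of $\upsilon(\alpha_0)$. Then $g$ is scaled Lipschitz with $\upsilon(\alpha)=\exp(2c/(1-\alpha))$.*

**Proof.** Let $\|X^{-1}d\|_\infty\le\alpha$ and $K=c/(1-\alpha)$. For $0\le t\le1$ set $x_t=x+td\ge(1-\alpha)x$ and

$$p(t)=X\nabla g(x_t)d,\qquad q(t)=d^T\nabla g(x_t)d,\qquad m(t)=q(0)+\|p(t)-p(0)\|_1 .$$

Since $q(t)=(X^{-1}d)^Tp(t)$, we have $q\le m$. For $0<\delta\le\alpha_0(1-\alpha)$, the hypothesis applies to the step from $x_t$ to $x_{t+\delta}$ and to the reverse step. The two remainders add up to $\delta(\nabla g(x_{t+\delta})-\nabla g(x_t))d$. Hence

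$$m(t+\delta)-m(t)\le\|p(t+\delta)-p(t)\|_1\le K\delta\,\big(m(t)+m(t+\delta)\big).$$

Taking $j$ steps of length $\delta=t/j$ and letting $j\to\infty$ gives $m(t)\le\exp(2K)\,q(0)$. The function $t\mapsto Xg(x_t)-tp(0)$ has derivative $p(t)-p(0)$, of $1$-norm at most $m(t)$. The mean value inequality now gives (1). □

**Theorem 2** (Andersen and Ye, with the constant in (iii) corrected). *Let $f$ be continuous and monotone on $\mathbb R^n_{++}$.*

i. *$\psi$ is continuous and positively homogeneous of degree one, and $z^T\psi(z)=0$. If $f$ is differentiable, then $z^T\nabla\psi(z)=-\psi(z)^T$.*

ii. *$\psi$ is monotone.*

iii. *If $f$ is scaled Lipschitz with function $\upsilon_f$, then $\psi$ is scaled Lipschitz. For $\alpha<1/3$ it satisfies (1) with*

$$\upsilon_\psi(\alpha)=\frac1{1-\alpha}\left(1+\frac{2\,\upsilon_f(2\alpha/(1-\alpha))}{1-\alpha}\right). \tag{2}$$

iv. *(HMCP) has feasible points, and each of them is a solution.*

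*Moreover, let $(x^*,\tau^*,s^*,\kappa^*)$ be any maximal solution of (HMCP).*

v. *$\tau^*>0$ if and only if (MCP) is solvable, and then $(x^*,s^*)/\tau^*$ solves it.*

vi. *$\kappa^*>0$ if and only if (MCP) is strongly infeasible, and then $(x^*,s^*)/\kappa^*$ is a certificate.*

**Proof of (i)–(iv).** The first assertions in (i) are read off from the definition. The last follows by differentiating $z^T\psi(z)=0$.

For (ii), write $z=\tau(y;1)$ and $z'=\tau'(y';1)$. Then $\psi(z)^Tz'=\tau\tau'f(y)^T(y'-y)$, so

$$z^T\psi(z')+\psi(z)^Tz'=-\tau\tau'(y-y')^T(f(y)-f(y'))\le0. \tag{3}$$

By (i), the left side equals $-(z-z')^T(\psi(z)-\psi(z'))$.

For (iii), let $\|Z^{-1}d\|_\infty\le\alpha<1/3$. Put $z^+=z+d=(x^+;\tau^+)$, $y=x/\tau$ and $h=x^+/\tau^+-y$. Then

$$z^+=(\tau^+/\tau)\,z+\tau^+(h;0),\qquad\|Y^{-1}h\|_\infty\le\bar\alpha:=2\alpha/(1-\alpha)<1 .$$

The matrix $J=\nabla\psi(z)$ has leading $n\times n$ block $\nabla f(y)$. By Euler's identity and (i),

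$$Jz=\psi(z)=-J^Tz. \tag{4}$$

So the quadratic form of $J$ is unchanged when a multiple of $z$ is added to its argument, and

$$q:=d^TJd=(z^+)^TJz^+=(\tau^+)^2\,h^T\nabla f(y)h .$$

By (4), the Taylor remainder of $\psi$ is $\rho=(\rho_x;\rho_\tau)=\psi(z^+)-Jz^+$. The decomposition of $z^+$ gives $\rho_x$, and orthogonality gives $\rho_\tau$:

$$\rho_x=\tau^+\big(f(y+h)-f(y)-\nabla f(y)h\big),\qquad (x^+)^T\rho_x+\tau^+\rho_\tau=-q .$$

Apply (1) to $f$ at $y$, and use $\tau/\tau^+\le1/(1-\alpha)$ and $x^+\le(1+\alpha)x$. This yields

$$\|X\rho_x\|_1\le\frac{\upsilon_f(\bar\alpha)\,q}{1-\alpha},\qquad \tau|\rho_\tau|\le\frac{q+(1+\alpha)\|X\rho_x\|_1}{1-\alpha}.$$

Therefore $\|Z\rho\|_1\le(q+2\|X\rho_x\|_1)/(1-\alpha)\le\upsilon_\psi(\alpha)\,q$. Lemma 1 with $\alpha_0=1/4$ shows that $\psi$ is scaled Lipschitz on the whole range $0<\alpha<1$.

For (iv), the pair $(\theta e,\theta e)$ has residual $\theta(e-\psi(e))$, so letting $\theta\downarrow0$ shows that the origin is feasible. If $(z^t,w^t)\to(z^*,w^*)$ and $w^t-\psi(z^t)\to0$, then $(z^*)^Tw^*=\lim\,(z^t)^T\psi(z^t)=0$. □

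Putting $z'=z^t$ in (3) and passing to the limit shows that every solution $(z^*,w^*)$ of (HMCP) satisfies

$$z^Tw^*+\psi(z)^Tz^*\le0\qquad\text{for all } z>0. \tag{5}$$

Parts (v) and (vi) are proved in the next section.

**Remark.** The argument $\bar\alpha$ of $\upsilon_f$ in (2) cannot be lowered. For $n=1$ and an integer $p\ge2$, Taylor's theorem shows that $f(x)=x^p$ is scaled Lipschitz with $\upsilon_f(a)=p(1+a)^p$. At $z=(1;1)$ and $d=(\alpha;-\alpha)$ we have

$$q=4\alpha^2p,\qquad\rho_x=(1-\alpha)\big((1+\bar\alpha)^p-1-p\bar\alpha\big).$$

Hence $\rho_x/(q\,\upsilon_f(a))\to\infty$ as $p\to\infty$, for each fixed $a<\bar\alpha$ in $(0,1)$. Taking $a=2\alpha/(1+\alpha)$ refutes the formula printed in [1].

## 3 Central path and maximal solutions

Let $r^0=e-\psi(e)$. For $0<\theta\le1$, define the neighborhood

$$\mathcal N(\theta)=\{(z,w)>0:\ w=\psi(z)+\theta r^0,\ \ z^Tw=N\theta,\ \ Zw\ge\tfrac12\theta e\}.$$

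By homogeneity, $\psi(\theta e)+\theta r^0=\theta e$. Monotonicity between $z$ and $\theta e$ therefore reads

$$(z-\theta e)^T(w-\theta e)\ge0\qquad\text{whenever } z>0,\ w=\psi(z)+\theta r^0. \tag{6}$$

**Theorem 3.** *Let $f$ be continuous and monotone on $\mathbb R^n_{++}$.*

i. *For each $\theta\in(0,1]$, exactly one point of $\mathcal N(\theta)$ satisfies $Zw=\theta e$. It depends continuously on $\theta$.*

ii. *If $(z,w)\in\mathcal N(\theta)$ and $(z^*,w^*)$ solves (HMCP), then*

$$e^Tz+e^Tw\le(1+\theta)N, \tag{7}$$

$$(z^*,w^*)\le2\big((r^0)^Tz^*\big)\,(z,w), \tag{8}$$

$$\Delta\le2\|e-f(e)\|\,\kappa. \tag{9}$$

iii. *If $\theta_k\to0$ and $(z^k,w^k)\in\mathcal N(\theta_k)$, then the sequence is bounded. Each of its limit points is a maximal solution of (HMCP), whose support contains the support of every solution.*

**Proof.** For (i), we need a zero of $F(z)=\psi(z)+\theta r^0-\theta Z^{-1}e$. Let $\Pi$ be the Euclidean projection onto the box $B=[\theta/(2N),\,2N]^N$. Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of $\mathbb R^N$ has a fixed point. So some $z\in B$ satisfies $z=\Pi(z-F(z))$, that is, $(z-u)^TF(z)\le0$ for all $u\in B$. Taking $u=\theta e$ and using (6), we get

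$$0\ge(z-\theta e)^TF(z)\ge\theta\,(z-\theta e)^T(e-Z^{-1}e)=\theta\sum_{i=1}^N\Big(z_i+\frac\theta{z_i}-1-\theta\Big).$$

Thus $\sum_i(z_i+\theta/z_i)\le2N$. This puts $z$ in the interior of $B$, so $F(z)=0$.

The zero is unique because $\psi$ is monotone and $z\mapsto-Z^{-1}e$ is strictly monotone. It stays in a compact subset of $\mathbb R^N_{++}$ while $\theta$ stays away from $0$, so uniqueness implies continuity.

For (ii), expanding (6) with $z^Tw=N\theta$ gives (7). Substituting $\psi(z)=w-\theta r^0$ in (5) gives

$$z^Tw^*+w^Tz^*\le\theta\,(r^0)^Tz^* .$$

All terms $z_iw_i^*$ and $w_iz_i^*$ are nonnegative, so each is at most the right side. Since $\theta\le2z_iw_i$, this gives (8). Finally, divide the first $n$ rows of $w=\psi(z)+\theta r^0$ by $\tau$:

$$s/\tau-f(x/\tau)=(\theta/\tau)\,(e-f(e)).$$

The left side has norm at least $\Delta$, and $\theta/\tau\le2\kappa$. This is (9).

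For (iii), the sequence is bounded by (7). A limit point is feasible, and so is a solution by Theorem 2(iv). Passing to the limit in (8) shows that its support contains that of every solution. □

**Proof of Theorem 2(v) and (vi).** By Theorem 3, the path has a limit point $(\bar z,\bar w)$ as $\theta\to0$, and it is a solution whose support contains that of every solution. The given maximal solution must have the same support. So it is positive in every component in which some solution is positive.

We first prove (v). Suppose that $(x^t,s^t)\to(\hat x,\hat s)$ exhibits a solution of (MCP). Then $\psi(x^t;1)\to(\hat s;0)$, so $(\hat x,1,\hat s,0)$ solves (HMCP), and hence $\tau^*>0$. Conversely, let $\tau^*>0$ and take a sequence exhibiting $(z^*,w^*)$ as feasible. Dividing by $\tau^t$ gives $s^t/\tau^t-f(x^t/\tau^t)\to0$. Since $(x^*)^Ts^*=0$, the pair $(x^*,s^*)/\tau^*$ solves (MCP).

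We next prove (vi). If $\Delta>0$, then $\bar\kappa>0$ by (9), and hence $\kappa^*>0$. Conversely, $\kappa^*>0$ forces $\tau^*=0$. Then (5) at $z=(y;1)$ reads

$$y^Ts^*+\kappa^*+f(y)^Tx^*\le0\qquad\text{for all } y>0 .$$

So $(x^*,s^*)/\kappa^*$ is a certificate, and $\Delta>0$. □

## 4 The short-step algorithm

Given $(z,w)>0$, put $\mu=z^Tw/N$, $r=w-\psi(z)$ and $J=\nabla\psi(z)$. For parameters $\eta$ and $\gamma=1-\eta$, the algorithm of [1] solves

$$d_w-Jd=-\eta r,\qquad Wd+Zd_w=\gamma\mu e-Zw. \tag{10}$$

The solution is unique, because $J+Z^{-1}W$ has a positive definite symmetric part. The algorithm then makes the following update, which goes back to Monteiro and Adler [9] in the feasible case:

$$z^+=z+d,\qquad w^+=\psi(z^+)+\gamma r .$$

**Theorem 4.** *Let $f$ be monotone and scaled Lipschitz. Choose any $\upsilon\ge\upsilon_\psi(1/4)=\frac43\big(1+\frac83\upsilon_f(2/3)\big)$, and set $\beta=1/(3+4\upsilon)$ and $\eta=\beta/\sqrt N$. If $\|Zw-\mu e\|\le\beta\mu$, then*

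$$(z^+,w^+)>0,\qquad\mu^+:=(z^+)^Tw^+/N=\gamma\mu,\qquad\|Z^+w^+-\mu^+e\|\le\beta\mu^+ .$$

**Proof.** By (4), the first equation in (10) says that $w+d_w=Jz^++\gamma r$. Multiplying by $z^T$ gives $z^T(w+d_w)=\gamma N\mu-\psi(z)^Td$. Summing the rows of the second equation gives $z^T(w+d_w)=\gamma N\mu-w^Td$. Hence

$$r^Td=0,\qquad d^Td_w=d^TJd=:q\ge0 .$$

Let $u=(Z^{-1}W)^{1/2}d$ and $v=(ZW^{-1})^{1/2}d_w$, so that $u^Tv=q$. We have $Zw\ge(1-\beta)\mu e$, and $Zw-\mu e$ is orthogonal to $e$. So (10) gives

$$\|u\|^2+\|v\|^2+2q=\|u+v\|^2\le\frac{\|Zw-\mu e\|^2+N\eta^2\mu^2}{(1-\beta)\mu}\le\frac{2\beta^2\mu}{1-\beta}=\frac{\beta\mu}{1+2\upsilon}=:L .$$

Therefore $\|Dd_w\|\le\|u\|\,\|v\|\le L/2$ and $q\le L/2$. Since $\upsilon>1$, we also have

$$\|Z^{-1}d\|_\infty\le\frac{\|u\|}{\sqrt{(1-\beta)\mu}}\le\frac{\sqrt2}{2+4\upsilon}<\frac14 .$$

Thus $0<z^+\le2z$, and $(z^+)^Tw^+=\gamma r^Tz^+=\gamma r^Tz=\gamma N\mu$.

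With $\rho=\psi(z^+)-Jz^+$ we have $w^+=w+d_w+\rho$, and $\|Z\rho\|_1\le\upsilon q$ by Theorem 2(iii). Hence

$$\|Z^+w^+-\gamma\mu e\|=\|Dd_w+Z^+\rho\|\le\frac L2+2\upsilon q\le\frac{(1+2\upsilon)L}2=\frac{\beta\mu}2\le\beta\gamma\mu .$$

This also shows $Z^+w^+>0$, so $w^+>0$. □

Andersen and Ye take for $\upsilon$ the value of their printed formula at $\alpha=\sqrt2/2$. That value involves $\upsilon_f(2/(1+\sqrt2))\ge\upsilon_f(2/3)$ and exceeds $\upsilon_\psi(1/4)$. Theorem 4 therefore covers their parameters.

Started at $(e,e)$, the $k$th iterate lies in $\mathcal N(\gamma^k)$. The residual and the complementarity gap of (HMCP) are thus reduced by a factor $\epsilon$ within

$$\big\lceil(3+4\upsilon)\sqrt{n+1}\,\log(1/\epsilon)\big\rceil$$

iterations. By Theorems 3 and 2, the iterates are bounded. Every limit point gives a solution if (MCP) is solvable, and a certificate if (MCP) is strongly infeasible.

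## 5 Conclusion

For a continuous monotone $f$, the description of the maximal solutions of the homogeneous model rests on three facts. Monotonicity against $\theta e$ gives the central path and bounds it. Monotonicity against a solution gives maximality and the certificate. The path equation divided by $\tau$ gives $\kappa>0$ under strong infeasibility. The scaled Lipschitz condition enters only in Theorem 2(iii) and in the iteration bound. For interior-point methods in conic optimization that use related homogeneous embeddings, see [11].
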